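# How Many Slopes Does an Ideal ROC Curve Need? The Exact Exponent for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An ROC curve for linear classifiers can be built from one slope by moving the intercept, or from a whole path of slopes by also changing the training costs. We determine how much is lost by keeping only $k$ slopes. We work with population distributions and measure the factor by which the two error rates exceed those of any linear classifier, with rates below $\varepsilon$ rounded up to $\varepsilon$. For overlapping log-concave classes, $k$ unregularized support vector machines (SVMs) with suitably chosen cost asymmetries achieve the factor $e\,\varepsilon^{-1/(2k^2+1)}$. For each fixed $k$, this exponent is optimal in the worst case as $\varepsilon\to0$, even if the $k$ slopes are arbitrary and their scores are combined by arbitrary non-linear rules. We also show that the worst-case number of slopes needed for a constant factor is of order $\sqrt{\log(1/\varepsilon)}$, both for log-concave and for Gaussian classes. It becomes of order $\log(1/\varepsilon)$ when one class may be a mixture of two Gaussians.

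## 1 Introduction

A Receiver Operating Characteristic (ROC) curve lets the user of a classifier choose a trade-off between false positives and false negatives after training. The interesting trade-offs often span several orders of magnitude. An email filter that discards one legitimate message in a hundred is very different from one that discards one in a million, although the two are hard to tell apart in the ROC plane. In this paper, we therefore compare ROC curves through the *ratios* of their error rates.

For linear classifiers, the customary curve uses one slope and all intercepts. Bach, Heckerman and Horvitz (2004) showed that this curve can be poor. They proposed to follow the SVM solution over all cost asymmetries and to combine every resulting slope with every intercept. This leaves two questions open: how large can the gain over a single slope be, and how much of the path is needed to obtain it?

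Earlier work gives partial answers. For Gaussian classes with unequal covariances, the optimal slopes in general form a continuum (Anderson and Bahadur, 1962). Exact SVM regularization paths can have exponentially many pieces (Gärtner et al., 2012). Approximate paths are much shorter (Giesen et al., 2012, Mairal and Yu, 2012), but their guarantees concern the training objective. For the error rates themselves, the best bound we know is the geometric grid of Papadimitriou and Yannakakis (2000), with which $k$ slopes lose a factor $\varepsilon^{-1/(k+1)}$ on rates down to $\varepsilon$.

In Section 3, we show that, for log-concave classes in the population case, the exponent improves from $1/(k+1)$ to $1/(2k^2+1)$. The slopes can be taken from the SVM path, and a bisection procedure reaches a constant factor after $O(\sqrt{\log(1/\varepsilon)})$ training runs.

In Section 4, we construct log-concave classes, depending on $k$ and $\varepsilon$, which show that this exponent is exact for every fixed $k$. Thus, up to logarithmic factors, the best single slope can lose $\varepsilon^{-1/3}$, the best two slopes $\varepsilon^{-1/9}$, and the best three $\varepsilon^{-1/19}$. No other training loss, and no way of combining the $k$ scores, improves these exponents. We then treat the two models analyzed by Bach et al. (2004), Gaussians and mixtures of Gaussians, and find that their worst-case numbers of slopes differ quadratically.

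## 2 Problem overview

### 2.1 Classes and classifiers

Positive and negative examples have distributions $P_+$ and $P_-$, with densities on $\mathbb R^d$ and expectations $E_+$ and $E_-$. A linear classifier with slope $w$ and intercept $b$ has false positive and false negative rates

$$u=P_-(w^\top x+b\geqslant0),\qquad v=P_+(w^\top x+b<0).$$

Its ROC point is $(u,1-v)$. The *ideal* ROC curve is the upper boundary of these points over all $(w,b)$.

The classes are *log-concave* if both densities have concave logarithms. Examples are Gaussian densities and uniform densities on convex bodies. The classes *overlap* if the interiors of their supports meet. Log-concave classes that do not overlap are separated by a hyperplane, and one slope is then ideal.

### 2.2 Relative error of an ROC curve

Let $\varepsilon\in(0,1)$. Throughout, $L=\log(1/\varepsilon)$. A family of classifiers *achieves the factor $K$* (down to $\varepsilon$) if, for every linear classifier with rates $(u,v)$, it contains a classifier with rates

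$$u'\leqslant K\max\{u,\varepsilon\}\quad\text{and}\quad v'\leqslant K\max\{v,\varepsilon\}.$$

A set of slopes stands for the family obtained by combining these slopes with all intercepts and adding the two constant classifiers.

For any densities, $k$ slopes achieve the factor $\varepsilon^{-1/(k+1)}$. Indeed, for $j=1,\dots,k$, take a linear classifier minimizing $v$ subject to $u\leqslant\varepsilon^{j/(k+1)}$, and for $j=0$ take the constant classifier $+1$. To match a given classifier, use the largest $j$ with $\varepsilon^{j/(k+1)}\geqslant\max\{u,\varepsilon\}$. This is the grid mentioned in the introduction.

Passing to the convex envelope of an ROC curve improves the factor by at most 2. This is because a random mixture with rates at most $(U,V)$ has a component with $u/U+v/V\leqslant2$.

### 2.3 Training with asymmetric costs

As in Section 4 of Bach et al. (2004), we train on the population, without regularization. For $D\in\mathbb R$, the SVM minimizes, over affine functions $f(x)=w^\top x+b$,

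$$R_D(f)=e^{-D}E_+\max\{1-f,0\}+e^{D}E_-\max\{1+f,0\}.$$

With class priors $p_\pm$, this corresponds to the training asymmetry $\gamma=p_-/(p_-+p_+e^{2D})$. We refer to $D$ itself as the asymmetry.

## 3 Building ROC curves from few slopes

### 3.1 Guarantees for $k$ slopes

The proofs for this section are in Appendix A.

**Proposition 1 (SVM slopes)** *Assume that the classes are log-concave and overlap. For every $k\geqslant1$ and $\varepsilon\in(0,1)$, there are at most $k$ asymmetries, depending on the classes, at which the SVM solution is unique and whose slopes achieve the factor*

$$e\,\varepsilon^{-1/(2k^2+1)}.$$

The proof uses the dual view of the SVM as the contact of two reduced convex hulls (Bennett and Bredensteiner, 2000, Crisp and Burges, 2000). Their population versions are the zonoid regions of Koshevoy and Mosler (1997). We show that, in logarithmic coordinates, the levels at which these regions touch form a convex curve, and that a single SVM slope reaches *an entire tangent line* of this curve. It then remains to approximate a convex curve by $k$ tangents.

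The leading constant $e$ comes from a known fact: a log-concave variable exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007). The link between the SVM and tail means was developed by Norton et al. (2017). If the slopes need not come from the SVM, the constant can be removed at the price of a larger exponent.

**Proposition 2 (arbitrary slopes)** *For log-concave classes, every $k\geqslant1$ and every $\varepsilon\in(0,1)$, there are at most $k$ slopes that achieve the factor $\varepsilon^{-1/k^2}$.*

For instance, ten slopes are always within 15% of the ideal in both error rates, down to $\varepsilon=10^{-6}$ and in any dimension. The general grid guarantees only a factor of about 3.5.

### 3.2 Choosing the asymmetries

Suitable asymmetries can be found from the optimal training costs alone. Let

$$\Psi(D)=-\log\left(\tfrac12\min_fR_D(f)\right),$$

fix $\eta>0$, and start from the interval $[-L/2,L/2]$.

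- *Training*: for the current interval $[a,b]$ with midpoint $c$, train the SVM at $a$, $b$ and $c$, reusing earlier runs.
- *Splitting*: if $\Psi(a)+\Psi(b)-2\Psi(c)>\eta$, treat $[a,c]$ and $[c,b]$ in the same way. Otherwise, keep the slope trained at $c$.

This is a derivative-free form of the sandwich algorithm for convex functions (Rote, 1992).

**Proposition 3 (bisection)** *For overlapping log-concave classes, this procedure trains at most $8\sqrt{L/\eta}+3$ SVMs, and the slopes that it keeps achieve the factor $e^{1+\eta}$.*

## 4 Lower bounds

The bounds of this section allow the slopes to be chosen with full knowledge of the distributions. They are proved in Appendix B.

### 4.1 Optimality of the exponent

Given $k\geqslant1$ and $\varepsilon\leqslant1/e$, let $\delta=L/(2k^2+1)$. For $j=0,\dots,k$, define

$$\alpha_j=\frac jk+\frac1L,\qquad\beta_j=1-\frac jk+\frac1L,\qquad\mu_j=2+\delta+2\delta j(k-j).$$

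We consider the densities on $\mathbb R^{k+1}$ given by

$$\frac{dP_-}{dx}\propto\exp\Big(-\max_j\frac{|x_j|}{\alpha_j}\Big),\qquad\frac{dP_+}{dx}\propto\exp\Big(-\max_j\frac{|x_j-\mu_j|}{\beta_j}\Big).\tag1$$

Both are log-concave, positive everywhere, and symmetric about their means.

**Proposition 4 (exact exponent)** *For the classes in Eq. (1) and any $w_1,\dots,w_k$, consider the family of all classifiers, possibly non-linear and randomized, that depend on $x$ only through $(w_1^\top x,\dots,w_k^\top x)$. If this family achieves the factor $K$, then*

$$K\geqslant c_k\,\frac{\varepsilon^{-1/(2k^2+1)}}{\log^{k+1}(1/\varepsilon)},$$

*where $c_k>0$ depends only on $k$.*

Each of the $k+1$ coordinates is tailored to one operating point, and these points lie on a parabola in logarithmic coordinates. Any $k$ scores are blind to some direction. The largest coordinate of that direction identifies an operating point that they cannot match.

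### 4.2 Gaussians and mixtures of Gaussians

Proposition 4 is designed for fixed $k$. For slopes combined with intercepts, the following bounds hold uniformly in $k$. We have not optimized their constants.

**Proposition 5 (Gaussian models)** *Let $\varepsilon\leqslant10^{-3}$.*

*(a) There are two Gaussian classes in $\mathbb R^2$ such that, for every $k\geqslant1$, no $k$ slopes achieve a factor smaller than $\varepsilon^{-1/(2400k^2)}$.*

*(b) There are two classes in $\mathbb R^2$, one Gaussian and one an equal-weight mixture of two Gaussians, such that, for every $k\geqslant1$, no $k$ slopes achieve a factor smaller than $\frac12\varepsilon^{-1/(700k)}$.*

Together with Proposition 2 and the grid of Section 2.2, this gives Table 1.

| Classes | Number of slopes |
|---|---|
| Two Gaussians | $\Theta(\sqrt{\log(1/\varepsilon)})$ |
| Two log-concave densities | $\Theta(\sqrt{\log(1/\varepsilon)})$ |
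| A Gaussian and a mixture of two Gaussians | $\Theta(\log(1/\varepsilon))$ |
| Two arbitrary densities | $\Theta(\log(1/\varepsilon))$ |

Table 1: Number of slopes needed for a fixed factor $K>1$ as $\varepsilon\to0$. The worst case is taken separately for each $\varepsilon$.

## 5 Conclusion

We have quantified the range between training once and following the whole path of cost asymmetries. For log-concave classes and fixed $k$, the worst-case loss from keeping $k$ slopes is $\varepsilon^{-1/(2k^2+1)+o(1)}$. Slopes from the SVM path, used with simple thresholds, attain this exponent, and no method based on $k$ linear scores does better.

Our guarantees are for the population case, and we have not studied the effect of sampling. We have also left open the logarithmic gap between Propositions 1 and 4, and whether combining scores reduces the number needed for a constant factor.

## A Proof of the upper bounds

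In this appendix, the classes are log-concave and overlap. We use one external result (Prékopa, 1973): if $P$ has a log-concave density and $w\ne0$, then $t\mapsto P(w^\top x\geqslant t)$ is log-concave.

A slope *reaches* the point $(A,B)$ if some intercept gives $u\leqslant e^{-A}$ and $v\leqslant e^{-B}$. We also describe points by the coordinates

$$M=\frac{A+B}2,\qquad D=\frac{A-B}2.$$

Multiplying both rates by $K$ lowers $M$ by $\log K$ and leaves $D$ unchanged.

### A.1 Zonoid regions

For $w\ne0$ and $A>0$, let $q_\pm(w,A)$ be the number $t$ such that $P_\pm(w^\top x\geqslant t)=e^{-A}$. As the inverse of a convex increasing function, $q_\pm(w,\cdot)$ is concave and strictly increasing. For $A,B>0$,

$$w\text{ reaches }(A,B)\iff q_-(w,A)+q_+(-w,B)\leqslant0.\tag2$$

For $A\geqslant0$, the zonoid regions are

$$Z_\pm(A)=\{E_\pm[h(x)\,x]:\ 0\leqslant h\leqslant e^A,\ E_\pm h=1\}.$$

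They are convex, and they are compact because the set of weights $h$ is weak-* compact.

Let $s_\pm(w,A)$ be the maximum of $w^\top z$ over $z\in Z_\pm(A)$. It is attained by giving weight $e^A$ to the upper tail of $w^\top x$ of probability $e^{-A}$. If $\xi$ is a standard exponential variable, then $w^\top x$ has the law of $q_\pm(w,\xi)$. By memorylessness,

$$s_\pm(w,A)=E\,q_\pm(w,A+\xi).$$

Hence $s_\pm(w,\cdot)$ is concave, strictly increasing and continuous on $[0,\infty)$. Monotonicity and Jensen's inequality give, for $A>0$,

$$q_\pm(w,A)<s_\pm(w,A)\leqslant q_\pm(w,A+1).\tag3$$

The support function of $Z_-(A)-Z_+(B)$ is $G(w;A,B)=s_-(w,A)+s_+(-w,B)$, which is concave in $(A,B)$. Define

$$\mathcal C=\{(A,B)\in[0,\infty)^2:\ Z_-(A)\cap Z_+(B)\ne\varnothing\}.$$

This is the set where $G(w;A,B)\geqslant0$ for all $w\neq0$. It is therefore closed, convex, and stable under increasing $A$ or $B$. It is nonempty, because both densities are bounded below on a common ball.

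We now define $\Psi(D)=\min\{M:(M+D,M-D)\in\mathcal C\}$; Lemma 2 shows that this agrees with Section 3.2. By the properties of $\mathcal C$, the function $\Psi$ is finite, convex and 1-Lipschitz, and $\Psi(D)\geqslant|D|$.

**Lemma 1** *If $A,B>0$ and some linear classifier has $u\leqslant e^{-A-1}$ and $v\leqslant e^{-B-1}$, then $M\leqslant\Psi(D)$.*

*Proof.* The slope $w$ is nonzero, since both rates are below 1. Eq. (2) and Eq. (3) give $G(w;A,B)\leqslant0$. Thus $G(w;\cdot)<0$ at every point of the quadrant with the same $D$ and smaller $M$, and no such point is in $\mathcal C$. ∎

### A.2 One SVM reaches a whole tangent

**Lemma 2** *For every $D$, $\min_fR_D(f)=2e^{-\Psi(D)}$. If $\Psi(D)>|D|$, the minimizer is unique. In that case, for any supporting line $\ell$ of $\Psi$ at $D$, its slope reaches every $(A',B')\in(0,\infty)^2$ with $M'\leqslant\ell(D')$.*

*Proof.* Let $(A,B)=(\Psi(D)+D,\Psi(D)-D)$. Choose $z\in Z_-(A)\cap Z_+(B)$, with corresponding weights $h_-$ and $h_+$. For every affine $f$,

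$$\begin{aligned}e^{\Psi(D)}R_D(f)&=e^BE_+\max\{1-f,0\}+e^AE_-\max\{1+f,0\}\\&\geqslant E_+[h_+(1-f)]+E_-[h_-(1+f)]\\&=(1-f(z))+(1+f(z))=2.\end{aligned}\tag4$$

Equality holds for $f=-1$ if $B=0$, and for $f=1$ if $A=0$. From now on, assume $A,B>0$.

**Finding the slope** The set $\Omega=\{(A',B')\in[0,\infty)^2:M'<\ell(D')\}$ is convex, nonempty and disjoint from $\mathcal C$. The set

$$W=\bigcup_{(A',B')\in\Omega}\big(Z_-(A')-Z_+(B')\big)$$

therefore does not contain $0$. It is convex, because the support function $G$ is concave in $(A',B')$. So there is $w\ne0$ with $w^\top y\leqslant0$ for all $y\in W$, that is, $G(w;\cdot)\leqslant0$ on $\Omega$. By continuity, this extends to all points of $(0,\infty)^2$ with $M'\leqslant\ell(D')$. By Eq. (2) and Eq. (3), $w$ reaches all these points.

**Optimality** One of these points is $(A,B)$. Hence

$$w^\top z\leqslant s_-(w,A)\leqslant-s_+(-w,B)\leqslant w^\top z,$$

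and all three inequalities are equalities. Let $t_-=q_-(w,A)$ and $t_+=-q_+(-w,B)$. Eq. (3) gives $t_-<w^\top z<t_+$. For

$$f(x)=\frac{2w^\top x-t_+-t_-}{t_+-t_-},$$

the two terms on the right of the first line of Eq. (4) are $2(t_+-w^\top z)/(t_+-t_-)$ and $2(w^\top z-t_-)/(t_+-t_-)$. They sum to 2, so $f$ is a minimizer. Its slope is a positive multiple of $w$.

**Uniqueness** Equality in Eq. (4) for $f$ forces $h_-=e^A$ on $\{f>-1\}$ and $h_-=0$ on $\{f<-1\}$, $P_-$-almost surely. Equality for another minimizer $\tilde f$ then forces $\tilde f\geqslant-1$ on the first set and $\tilde f\leqslant-1$ on the second, $P_-$-almost surely. The hyperplane $\{f=-1\}$ cuts the interior of the support of $P_-$, so $\tilde f=-1$ on it. Similarly, $\tilde f=1$ on $\{f=1\}$. Thus $\tilde f=f$. ∎

### A.3 Partitioning a convex curve

The following estimate is classical (see, e.g., Rote, 1992). For a convex function $F$ and an interval $I$, let $\Delta(I)$ be the oscillation of the right derivative $F'$ on the interior of $I$.

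**Lemma 3** *Let $F$ be convex and 1-Lipschitz. On a compact interval $I$, the chord of $F$ exceeds $F$ by at most $|I|\Delta(I)/4$. Any compact interval $J$ can be cut into at most $k$ intervals with $|I|\Delta(I)\leqslant2|J|/k^2$.*

*Proof.* Let the slope of the chord exceed the infimum of $F'$ on the interior of $I$ by $\theta$. At distance $y$ from the left end, the gap is at most both $\theta y$ and $(\Delta(I)-\theta)(|I|-y)$. Their geometric mean is at most $|I|\Delta(I)/4$.

For the second claim, assume $|J|>0$. The increasing function $D/|J|+F'(D)/2$ varies by at most 2 on $J$. Cut $J$ so that it varies by at most $2/k$ on the interior of each piece. Then $|I|/|J|+\Delta(I)/2\leqslant2/k$, so the product of these two terms is at most $1/k^2$. ∎

### A.4 Proof of Proposition 1

Let $\delta=L/(2k^2+1)$. To a linear classifier with rates $(u,v)$, associate the point

$$A=-\log\max\{u,\varepsilon\}-1,\qquad B=-\log\max\{v,\varepsilon\}-1.\tag5$$

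We need a classifier with rates at most $(e^{\delta-A},e^{\delta-B})$. If $\min\{A,B\}\leqslant\delta$, a constant classifier suffices. Call the remaining points *relevant*, and assume that there is at least one. They lie in $(\delta,L)^2$ and satisfy $M\leqslant\Psi(D)$ by Lemma 1.

Let $J$ be the smallest closed interval containing their coordinates $D$. Then $|J|\leqslant L-\delta=2k^2\delta$. The functions $\Psi(D)+D$ and $\Psi(D)-D$ are continuous and monotone, and they exceed $\delta$ at each relevant $D$. So $\Psi(D)\geqslant|D|+\delta$ on $J$.

By Lemma 3, $J$ splits into at most $k$ intervals on which the chord exceeds $\Psi$ by at most $|J|/(2k^2)\leqslant\delta$. Lower the $j$-th chord until it becomes a supporting line $\ell_j$ of $\Psi$, at a point $D_j$ of its interval. (If $J$ is a single point, take any supporting line there.) Then $\ell_j\geqslant\Psi-\delta$ on that interval.

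We train at the asymmetries $D_j$. A relevant point whose $D$ is in the $j$-th interval satisfies $M-\delta\leqslant\ell_j(D)$. By Lemma 2, the unique SVM solution at $D_j$ has a slope that reaches $(A-\delta,B-\delta)$. ∎

### A.5 Proof of Proposition 2

Classes that do not overlap need only one slope, so we keep the overlap assumption. For a unit vector $w$, let $T_-(t)=-\log P_-(w^\top x\geqslant t)$ and $T_+(t)=-\log P_+(w^\top x<t)$. Both are convex, with values in $[0,\infty]$. The largest $M$ that $w$ reaches at a given $D$ is

$$\Psi_w(D)=\max_t\min\{T_-(t)-D,\ T_+(t)+D\}.$$

The two rates vary continuously, in opposite directions, and never vanish together. So there is a $t$ at which the two terms are equal and finite, and

$$\Psi_w(D)=\min_t\max\{T_-(t)-D,\ T_+(t)+D\}.$$

This is a partial minimum of a jointly convex function. Thus $\Psi_w$ is convex, and it is 1-Lipschitz. The same holds for $\Psi^*=\max_w\Psi_w$. This maximum is finite and attained, because $\max\{e^Du,e^{-D}v\}$ is positive and continuous on the compact set of unit slopes and thresholds in $[-\infty,\infty]$.

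Apply Lemma 3 to $\Psi^*$ on $[-L/2,L/2]$. For each piece $I$, with midpoint $c$, choose $w$ such that $\Psi_w(c)=\Psi^*(c)$. For $D\in I$,

$$\Psi_w(D)\geqslant2\Psi_w(c)-\Psi_w(2c-D)\geqslant2\Psi^*(c)-\Psi^*(2c-D)\geqslant\Psi^*(D)-\tfrac12|I|\Delta(I).$$

The last step is the chord bound between $D$ and $2c-D$. The loss is at most $L/k^2$. Every pair of rates in $[\varepsilon,1]^2$ has $|D|\leqslant L/2$, which proves the claim. ∎

### A.6 Proof of Proposition 3

By Lemma 3, an interval that is split has $|I|\Delta(I)/2>\eta$. At depth $j$, the intervals have length $2^{-j}L$ and their values $\Delta(I)$ sum to at most 2. The total number of splits is therefore at most

$$\sum_{j\geqslant0}\min\{2^j,\ 2^{-j}L/\eta\}\leqslant4\sqrt{L/\eta}.$$

The first interval needs three training runs, and each split needs two more.

Consider the point $(A,B)$ of Eq. (5). If $\min\{A,B\}\leqslant\eta$, a constant classifier suffices. Otherwise $M\leqslant\Psi(D)$, and $D$ lies in a final interval $[a,b]$ with midpoint $c$.

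Let $\ell$ be any supporting line at $c$. The function $\Psi-\ell$ is convex and nonnegative, and its values at $a$ and $b$ sum to at most $\eta$. Hence $M-\eta\leqslant\ell(D)$. If $\Psi(c)=|c|$, we could take $\ell(D)=D$ or $\ell(D)=-D$, which would contradict $M-|D|=\min\{A,B\}>\eta$. So $\Psi(c)>|c|$, and by Lemma 2 the slope trained at $c$ reaches $(A-\eta,B-\eta)$. ∎

## B Proof of the lower bounds

### B.1 Proof of Proposition 4

Write $\|x\|_-=\max_j|x_j|/\alpha_j$ and $\|x\|_+=\max_j|x_j|/\beta_j$. Since $\beta_j=\alpha_{k-j}$, both densities in Eq. (1) have the normalizing constant $V=(k+1)!\prod_j2\alpha_j$. The variable $\|x\|_-$ under $P_-$ and the variable $\|x-\mu\|_+$ under $P_+$ have the Gamma distribution with shape $k+1$. Its tail at $t$ is

$$e^{-t}\sum_{r=0}^kt^r/r!\leqslant(1+t)^ke^{-t}.$$

**Operating points** For $i=0,\dots,k$, let

$$A_i=\delta+2\delta(k-i)^2,\qquad B_i=\delta+2\delta i^2.$$

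These numbers lie in $[\delta,L]$. Expanding the squares gives, for all $i,j$,

$$\frac jkA_i+\Big(1-\frac jk\Big)B_i+2=\mu_j+2\delta(i-j)^2.\tag6$$

Consider the classifier that predicts $+1$ when $x_i\geqslant t_i$, where $t_i=\frac ikA_i+1$. We have $t_i\geqslant\alpha_iA_i$. By Eq. (6) with $j=i$, we also have $\mu_i-t_i=(1-\frac ik)B_i+1\geqslant\beta_iB_i$. Its rates $(u_i,v_i)$ thus satisfy

$$\max\{u_i,\varepsilon\}\leqslant(1+L)^ke^{-A_i},\qquad\max\{v_i,\varepsilon\}\leqslant(1+L)^ke^{-B_i}.\tag7$$

**A direction that the scores ignore** Choose $\nu\ne0$ orthogonal to $w_1,\dots,w_k$. Let $i$ maximize $|\nu_i|$, and scale $\nu$ so that $\nu_i=\delta$. Put $A=A_i-\delta+2$ and $B=B_i-\delta+2$, which are positive. By Eq. (6), for every $j$,

$$\alpha_jA+\beta_jB\geqslant\mu_j-\delta+2\delta(i-j)^2\geqslant|\mu_j-\nu_j|.$$

For $j=i$, the last inequality is an equality. For $j\ne i$, it follows from $|\nu_j|\leqslant\delta$.

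We can therefore write $\mu-\nu=y+y'$, with $\|y\|_-\leqslant A$ and $\|y'\|_+\leqslant B$. In particular, $\|y+\nu-\mu\|_+\leqslant B$.

**Bounding the error rates** Let $Q$ be the intersection of the unit balls of the two norms. For $\zeta\in Q$, the negative density at $y+\zeta$ is at least $e^{-A-1}/V$, and the positive density at $y+\nu+\zeta$ is at least $e^{-B-1}/V$.

Let $g(x)$ be the probability that a classifier of the family predicts $+1$ at $x$. Then $g(x+\nu)=g(x)$, so its rates satisfy

$$e^Au+e^Bv\geqslant\frac1{eV}\int_Q\big[g(y+\zeta)+1-g(y+\nu+\zeta)\big]\,d\zeta=\frac{\operatorname{vol}(Q)}{eV}.$$

Since $L\geqslant1$, we have $\beta_j/\alpha_j\geqslant1/(2k)$ for $j<k$, and $\beta_k/\alpha_k\geqslant1/(2L)$. Hence

$$\frac{\operatorname{vol}(Q)}V=\frac1{(k+1)!}\prod_j\min\Big\{1,\frac{\beta_j}{\alpha_j}\Big\}\geqslant\frac1{2L\,(k+1)!\,(2k)^k}.$$

If the family achieves the factor $K$, then by Eq. (7) one of its members has

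$$e^Au+e^Bv\leqslant2K(1+L)^ke^{2-\delta}.$$

Combining the last three displays with $1+L\leqslant2L$ gives $K\geqslant c_ke^\delta/L^{k+1}$, where $c_k^{-1}=4e^3(k+1)!\,(4k)^k$. ∎

### B.2 Proof of Proposition 5

Let $r=\sqrt L$, and let $\bar\Phi$ be the standard normal upper tail. For $z_-,z_+>0$, a classifier with nonzero slope *clears* $(z_-,z_+)$ if, for every Gaussian component of $P_\pm$, the mean score is at least $z_\pm$ standard deviations on the correct side of the threshold.

In both examples below, clearing a positive pair requires the first coordinate of the slope to be positive. We thus write the slope as $(1,t)$. Some intercept then clears $(z_-,z_+)$ if and only if $N(t;z_-,z_+)\leqslant r$, for a function $N$, given below, that is convex in $t$.

**Two Gaussians** Let $P_-$ have mean $(0,0)$ and let $P_+$ have mean $(r,0)$. Both have unit variances, and $P_\pm$ has correlation $\pm1/2$. With $\sigma_\pm(t)=(1\pm t+t^2)^{1/2}$,

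$$N(t;z_-,z_+)=z_-\sigma_-(t)+z_+\sigma_+(t).$$

Given $k$ slopes, choose $t_0\in[-1/4,1/4]$ at distance at least $\tau=1/(4k)$ from all their values of $t$. Set

$$z_-=\frac{r(\frac12+t_0)\,\sigma_-(t_0)}{1-t_0^2},\qquad z_+=\frac{r(\frac12-t_0)\,\sigma_+(t_0)}{1-t_0^2}.$$

Direct calculation gives $N(t_0)=r$ and $N'(t_0)=0$. Since $\sigma_\pm\geqslant\sqrt3/2$, we have $r/5\leqslant z_\pm\leqslant2r/\sqrt3$.

On $[-1/2,1/2]$ we have $\sigma_\pm^2\leqslant7/4$ and $\sigma_\pm''=\frac34\sigma_\pm^{-3}$. It follows that $z_-+z_+\geqslant(7/4)^{-1/2}r$, and that $N''\geqslant\frac34(7/4)^{-2}r\geqslant r/5$ on this interval. Hence $N(t_0\pm\tau)\geqslant r+r\tau^2/10$. As $\sigma_-+\sigma_+\leqslant\sqrt5$ there, the choice $a=r\tau^2/25=r/(400k^2)$ gives

$$N(t_0\pm\tau;\ z_--a,\ z_+-a)>r.\tag8$$

**A mixture** Let $P_+=\mathcal N((r,0),I)$ and $P_-=\frac12\mathcal N((0,r),I)+\frac12\mathcal N((0,-r),4I)$. With $n(t)=(1+t^2)^{1/2}$,

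$$N(t;z_-,z_+)=z_+n(t)+\max\{z_-n(t)+rt,\ 2z_-n(t)-rt\}.$$

Given $k$ slopes, choose $t_0\in[1/8,1/4]$ at distance at least $\tau=1/(16k)$ from all their values of $t$. Set $z_-=2rt_0/n(t_0)$ and $z_+=r(1-3t_0)/n(t_0)$. Again $r/5\leqslant z_\pm\leqslant2r/\sqrt3$.

Both branches of $N$ equal $r$ at $t_0$. The derivative of the first is at least $r$ there. That of the second is $rt_0(1+t_0)/n(t_0)^2-r\leqslant-r/2$. By convexity, $N(t_0\pm\tau)\geqslant r+r\tau/2$. Subtracting $a$ from both $z_-$ and $z_+$ lowers $N$ by at most $3a\,n(t)$, and $n(t_0\pm\tau)<1.05$. So Eq. (8) holds with $a=r\tau/7=r/(112k)$.

**Conclusion in both cases** The slope $(1,t_0)$ gives a classifier with rates exactly $\bar\Phi(z_-)$ and $\bar\Phi(z_+)$. These rates are at least $\varepsilon$. Indeed, $\bar\Phi(y)\geqslant e^{-3y^2/4}$ for $y\geqslant3$, and $2r/\sqrt3\geqslant3$ when $\varepsilon\leqslant10^{-3}$.

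The values of $t$ for which $(z_--a,z_+-a)$ can be cleared form an interval containing $t_0$. By Eq. (8), this interval lies inside $(t_0-\tau,t_0+\tau)$, so none of the $k$ slopes clears this pair. Every classifier in their family therefore has

$$u\geqslant\kappa\,\bar\Phi(z_--a)\quad\text{or}\quad v\geqslant\bar\Phi(z_+-a),$$

where $\kappa=1$ for two Gaussians and $\kappa=1/2$ for the mixture.

The normal hazard rate at $y$ is at least $y$, and $z_\pm-a\geqslant r/6$. Thus $\bar\Phi(z_\pm-a)/\bar\Phi(z_\pm)\geqslant e^{ar/6}$. The factor achieved is at least $e^{L/(2400k^2)}$ in case (a), and at least $\frac12e^{L/(672k)}$ in case (b). ∎
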